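\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rop}{\mathcal{R}}
\newcommand{\oma}{\omega_{\mathrm{ran}}}
\newcommand{\sq}[1]{\|#1\|^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RP}{\textsf{RandProx}}
\newcommand{\FRP}{\textsf{FastRandProx}}

\title{FastRandProx: Optimal Complexity with a Randomized Proximity Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The RandProx algorithm of Condat and Richt\'arik minimizes $f+g+h\circ K$ when the proximal step on $h^*$ is available only through an unbiased estimate with relative variance $\omega$. We determine the complexity of this problem, up to absolute constants, in the strongly convex setting of their main theorem. A new single-loop algorithm, with the same cost per iteration, improves their bound in two places. The condition number of $f$ is replaced by its square root, and the factor $\sqrt{1+\omega}$ in front of $\|K\|$ disappears. A variant makes the optimal number of calls to $\nabla f$, to the proximity operator of $g$, to $K$ and $K^*$, and to the stochastic oracle, all at the same time. The matching lower bounds hold for every randomized algorithm, with no span assumption. We also extend the upper bounds to nonsmooth $h$, when the dual problem grows quadratically, and to problems without primal strong convexity.
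\end{abstract}

\section{Introduction}

Primal--dual splitting algorithms minimize a sum $f+g+h\circ K$ using the gradient of $f$, the proximity operators of $g$ and $h^*$, and products with $K$ and $K^*$. The step involving $h$ is often the costly one, because $h$ has many components or because the result must be sent over a network. \citet{CR23} showed that this step can be replaced by any \textbf{unbiased estimate with bounded relative variance}. Their algorithm \RP{} covers sampling, skipping and compression, and contains Point-SAGA \citep{D16} and ProxSkip \citep{M22}. By their main theorem, it reaches accuracy $\epsilon$ in
\begin{equation}\label{old}
\mathcal O\Big(\big(1+\omega+\kappa_f+\sqrt{(1+\omega)\kappa_K}+\sqrt{\kappa_\Rop}\big)\log\tfrac1\epsilon\Big)
\end{equation}
iterations. Here $\kappa_f$, $\kappa_K$ and $\kappa_\Rop$, defined in \eqref{kappas}, are the condition numbers attached to $f$, to $K$ and to the noise.

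Faster methods are known in particular cases. Without noise, the complexity $\sqrt{\kappa_f}+\sqrt{\kappa_K}$ is attained by the \textbf{accelerated splitting algorithms} of \citet{DEST24} and \citet{SCR26}, and by that of \citet{CSR26} for quadratic $g$. Also without noise, \textbf{sliding} separates the numbers of calls to different oracles \citep{LO22,KB24}. For averages of smooth functions accessed through gradients, Katyusha \citep{AZ18} accelerates sampling and ADIANA \citep{Li20,HHY23} accelerates independent compression. On the proximal side, \citet{CGR25} allow general sampling distributions, but keep an unaccelerated step on $f$. To our knowledge, \eqref{old} has remained the best bound for a general unbiased oracle.

In this paper, we introduce \FRP{} (Algorithm 2), whose iteration complexity is
\begin{equation}\label{new}
\mathcal O\Big(\big(1+\omega+\sqrt{\kappa_f}+\sqrt{\kappa_K}+\sqrt{\kappa_\Rop}\big)\log\tfrac1\epsilon\Big)
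\end{equation}
(Theorem 1). The ratio between \eqref{old} and \eqref{new} is unbounded even when $f=0$, so the gain does not come only from accelerating the gradient step. We then reduce the number of calls to each oracle (Theorem 2) and prove that none of these numbers can be improved by more than a constant factor (Theorem 3). Theorems 4 and 5 relax the assumptions. Related work is discussed next to each result, and the proofs are in the Appendix.

\section{Problem formulation}

The spaces $\mathcal X$ and $\mathcal U$ are Euclidean and $K:\mathcal X\to\mathcal U$ is linear and nonzero. The problem is
\begin{equation}\label{pb}
\mathrm{Find}\ x^\star\in\argmin_{x\in\mathcal X}\ P(x)\coloneqq f(x)+g(x)+h(Kx),
\end{equation}
where $f,g,h$ are proper closed convex and $\nabla f$ is $L_f$-Lipschitz. Let $\mu_f,\mu_g\ge0$ be strong convexity constants of $f$ and $g$, and let $\mu\coloneqq\mu_f+\mu_g$. Moving $\frac{\mu_f}2\sq{\cdot}$ from $f$ to $g$ does not change the cost of a gradient or of a proximity operator. So we take $f$ convex and $g$ $\mu$-strongly convex.

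Except in Section~\ref{secns}, the conjugate $h^*$ is $\nu$-strongly convex with $\nu>0$; equivalently, $\nabla h$ is $\frac1\nu$-Lipschitz. We write $\prox_\phi(w)\coloneqq\argmin_z\big(\phi(z)+\frac12\sq{z-w}\big)$.

\subsection{The stochastic proximal oracle}

A query consists of $w,u\in\mathcal U$ and $\tau>0$. The oracle returns an estimate $\Rop(r)$ of $r\coloneqq\prox_{\tau h^*}(w)-u$. We impose on every query the conditions of \citet{CR23}: conditionally on the past, the error $e\coloneqq\Rop(r)-r$ satisfies
\begin{equation}\label{oracle}
\E[e]=0,\qquad \E\sq e\le\omega\sq r,\qquad \E\sq{K^*e}\le\oma\sq r-\zeta\sq{K^*r},
\end{equation}
with $\omega,\oma\ge0$ and $\zeta\in[0,1]$. The estimates need not be linear in $r$, independent or identically distributed. Without loss of generality,
\begin{equation}\label{range}
\zeta\sq K\le\oma\le\omega\sq K .
\end{equation}
Indeed, the first inequality follows from \eqref{oracle} because every $r$ can occur, and $(\oma,\zeta)=(\omega\sq K,0)$ is always a valid choice. When $\mu>0$, we set
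\begin{equation}\label{kappas}
\kappa_f\coloneqq\frac{L_f}\mu,\qquad \kappa_K\coloneqq\frac{\sq K}{\mu\nu},\qquad \kappa_\Rop\coloneqq\frac{\omega\,\oma}{\mu\nu}.
\end{equation}
Our upper bounds do not use $\zeta$, and remain valid with $\|K\|$ replaced by any larger number.

\subsection{Optimality conditions and measure of accuracy}

We assume that some pair $(x^\star,u^\star)$ satisfies
\begin{equation}\label{kkt}
p^\star\coloneqq-\nabla f(x^\star)-K^*u^\star\in\partial g(x^\star),\qquad Kx^\star\in\partial h^*(u^\star).
\end{equation}
Then $u^\star$ minimizes the dual objective $\mathcal D(u)\coloneqq(f+g)^*(-K^*u)+h^*(u)$. If $\mu>0$ and $\nu>0$, the pair exists and is unique. We use the nonnegative convex functions
\begin{gather*}
D_f(x)\coloneqq f(x)-f(x^\star)-\ip{\nabla f(x^\star)}{x-x^\star},\qquad
D_g(x)\coloneqq g(x)-g(x^\star)-\ip{p^\star}{x-x^\star},\\
D_h(s)\coloneqq h(s)-h(Kx^\star)-\ip{u^\star}{s-Kx^\star}.
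\end{gather*}
They satisfy $P(x)-P(x^\star)=D_f(x)+D_g(x)+D_h(Kx)$ and $D_g(x)\ge\frac\mu2\sq{x-x^\star}$. Accuracy is measured by
\[
\Delta(x,u)\coloneqq P(x)-P(x^\star)+\tfrac\nu2\sq{u-u^\star},
\]
which controls the objective gap and both distances to the solution. Algorithms start from $x^0\in\mathrm{dom}\,g$ and $u^0\in\mathcal U$, and $\Delta^0\coloneqq\Delta(x^0,u^0)$. A random pair $(x,u)$ is an \emph{$\epsilon$-solution} if $\E\,\Delta(x,u)\le\epsilon\Delta^0$.

\section{Proposed algorithm: \FRP}

\begin{algorithm}[t]
\caption{\RP{} \citep{CR23}}
\begin{algorithmic}
\FOR{$t=0,1,\ldots$}
\STATE $\hat x^t\coloneqq\prox_{\gamma g}\big(x^t-\gamma\nabla f(x^t)-\gamma K^*u^t\big)$
\STATE $d^t\coloneqq\Rop^t\big(\prox_{\tau h^*}(u^t+\tau K\hat x^t)-u^t\big)$
\STATE $u^{t+1}\coloneqq u^t+\frac1{1+\omega}d^t$,\qquad $x^{t+1}\coloneqq\hat x^t-\gamma K^*d^t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

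\begin{algorithm}[t]
\caption{\FRP{} [new]}
\begin{algorithmic}
\STATE \textbf{input:} $x^0$, $u^0$; stepsize $\gamma>0$; averaging weight $\theta\in(0,1)$
\STATE $\tau\coloneqq4(1+\omega)/\nu$,\quad $\bar x^0\coloneqq x^0$,\quad $\bar u^0\coloneqq u^0$
\FOR{$t=0,1,\ldots$}
\STATE $y^t\coloneqq(1-\theta)\bar x^t+\theta x^t$,\qquad $\bar u^{t+1}\coloneqq(1-\theta)\bar u^t+\theta u^t$
\STATE $d^t\coloneqq\Rop^t\Big(\prox_{\tau h^*}\big(u^t+\tau Ky^t-(1+\omega)(u^t-\bar u^{t+1})\big)-u^t\Big)$
\STATE $u^{t+1}\coloneqq u^t+\frac1{1+\omega}d^t$
\STATE $x^{t+1}\coloneqq\prox_{\gamma g}\big(x^t-\gamma\nabla f(y^t)-\gamma K^*(u^t+d^t)\big)$
\STATE $\bar x^{t+1}\coloneqq(1-\theta)\bar x^t+\theta x^{t+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The \RP{} algorithm}

Let $M\coloneqq(1-\zeta)\sq K+\oma$. By \eqref{range}, $M$ is within a factor 2 of $\sq K+\oma$. Theorem 1 of \citet{CR23} states the following, in terms of the original $f$ and $g$.
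\begin{quote}\itshape
If $\mu,\nu>0$, $0<\gamma<2/L_f$, $\tau>0$ and $\gamma\tau M\le1$, a weighted squared distance from $(x^t,u^t)$ to $(x^\star,u^\star)$ contracts in expectation by the factor
\[
\max\Big(\frac{(1-\gamma\mu_f)^2}{1+\gamma\mu_g},\ \frac{(\gamma L_f-1)^2}{1+\gamma\mu_g},\ 1-\frac{2\tau\nu}{(1+\omega)(1+2\tau\nu)}\Big).
\]
\end{quote}
Optimizing the stepsizes gives \eqref{old}.

A finer analysis with these stepsizes cannot remove the terms $\kappa_f$ and $\sqrt{(1+\omega)\kappa_K}$. On $\mathbb R^2$, take $f(x)=\frac{L_f}2x_1^2$, $g=\frac\mu2\sq\cdot$, $h^*=\frac\nu2\sq\cdot$ and $K=\mathrm{diag}(\|K\|,0)$. The solution is zero, $x_2^t=(1+\gamma\mu)^{-t}x_2^0$, and $|\E u_2^t|\ge(1+\frac{\tau\nu}{1+\omega})^{-t}|u_2^0|$. The two time constants satisfy $\frac1{\gamma\mu}>\frac{\kappa_f}2$ and $\frac1{\gamma\mu}\cdot\frac{1+\omega}{\tau\nu}\ge(1+\omega)\kappa_K$.

\subsection{Description of the algorithm}

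Like \RP, an iteration of \FRP{} calls $\nabla f$, $\prox_{\gamma g}$, $K$, $K^*$ and the stochastic oracle once each. The sequences $x^t,y^t,\bar x^t$ follow the form of Nesterov's method due to \citet{AT06}. The new ingredient is the correction $-(1+\omega)(u^t-\bar u^{t+1})$ inside the proximity operator. To see its role, define the \emph{slack variable}
\[
s^t\coloneqq K\bar x^t-\tfrac\nu4(u^t-\bar u^t).
\]
Since $\frac\nu4=\frac{1+\omega}\tau$ and $u^t-\bar u^{t+1}=(1-\theta)(u^t-\bar u^t)$, we have
\begin{equation}\label{slack}
\begin{aligned}
d^t&=\Rop^t\Big(\prox_{\tau h^*}\big(u^t+\tau((1-\theta)s^t+\theta Kx^t)\big)-u^t\Big),\\
s^{t+1}&=(1-\theta)s^t+\theta Kx^{t+1}-d^t/\tau .
\end{aligned}
\end{equation}
Progress on $h$ is measured at $s^t$ instead of $K\bar x^t$. The term $-d^t/\tau$ then produces a decrease proportional to the squared dual residual, which pays for the noise. Smoothness of $h$ pays for the coupling through $K$. In \RP, the single condition $\gamma\tau M\le1$ pays for both, which is why $\omega$ multiplies $\sq K$ in \eqref{old}.

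Averaging a slack variable is familiar from accelerated ADMM \citep{OCLP15}. Katyusha, ADIANA and the accelerated SAGA of \citet{Z19} control the noise differently, by pulling the query toward stored primal points.

\section{Convergence analysis of \FRP}

For $0<\theta\le\frac1{4(1+\omega)}$, let $\lambda_\theta\coloneqq\frac\nu8\big(1+4(1+\omega)\theta\big)\in(\frac\nu8,\frac\nu4]$ and
\begin{align*}
H_\theta(\bar x,u,\bar u)&\coloneqq D_h\big(K\bar x-\tfrac\nu4(u-\bar u)\big)+\lambda_\theta\big(\sq{u-u^\star}+\sq{\bar u-u^\star}\big),\\
V_\theta(\bar x,u,\bar u)&\coloneqq D_f(\bar x)+D_g(\bar x)+H_\theta(\bar x,u,\bar u).
\end{align*}
Let $L_\Rop\coloneqq\big(\sq K+7(1+\omega)\oma\big)/\nu$. By \eqref{range}, $\oma\le\|K\|\sqrt{\omega\oma}$, so
\begin{equation}\label{LR}
\sqrt{\nu L_\Rop}\le\|K\|+\tfrac72\sqrt{\omega\,\oma}.
\end{equation}

\noindent\textbf{Theorem 1.}\ \ {\itshape Let $\mu>0$ and $\nu>0$. Run \FRP{} with $0<\theta\le\frac1{4(1+\omega)}$ and $\gamma\theta(L_f+L_\Rop)\le1$, and set
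\[
\Psi^t\coloneqq\frac{\theta(1+\gamma\mu)}{2\gamma}\sq{x^t-x^\star}+V_\theta(\bar x^t,u^t,\bar u^t).
\]
Then, for all $t\ge0$,
\[
\E[\Psi^t]\le c^t\Psi^0,\qquad c\coloneqq\max\Big(\frac1{1+\gamma\mu},\,1-\theta\Big)<1,
\]
and $x^t\to x^\star$, $\bar x^t\to x^\star$, $u^t\to u^\star$ almost surely. In particular, the choice
\begin{equation}\label{tuned}
\theta=\min\bigg(\frac1{4(1+\omega)},\sqrt{\frac{\mu}{2(L_f+L_\Rop)}}\bigg),\qquad\gamma=\frac\theta{(1-\theta)\mu}
\end{equation}
gives $\E\,\Delta(\bar x^t,u^t)\le10(1-\theta)^t\Delta^0$, where
\[
1/\theta\le4(1+\omega)+\sqrt{2\kappa_f}+\sqrt{2\kappa_K}+5\sqrt{\kappa_\Rop}.
\]}

\noindent\textbf{Remark 1} (comparison with \RP)\ \ The bound \eqref{new} is never of larger order than \eqref{old}. The gain in $\kappa_K$ is large when $\omega\gg1$ and $\oma\ll\omega\sq K$, as with minibatches or independent compressors (Appendix~\ref{secex}). Where the two bounds have the same order, \RP{} may have the better constant. Also, \FRP{} needs a lower bound $\nu$ to run, whereas \RP{} needs it only for tuning.

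\begin{table}[t]
\centering\small
\caption{Numbers of calls, up to constants and the factor $\log\frac1\epsilon$, for $\kappa_f,\kappa_K\ge1$.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
&$\nabla f$&$\prox_{\gamma g}$&$K,K^*$&stochastic oracle\\
\midrule
\RP&\multicolumn{4}{c}{$\omega+\kappa_f+\sqrt{(1+\omega)\kappa_K}+\sqrt{\kappa_\Rop}$ each}\\
\citet{DEST24,SCR26}&\multicolumn{4}{c}{$\sqrt{\kappa_f}+\sqrt{\kappa_K}$ each, only for $\omega=0$}\\
Theorem 1&\multicolumn{4}{c}{$\omega+\sqrt{\kappa_f}+\sqrt{\kappa_K}+\sqrt{\kappa_\Rop}$ each}\\
\midrule
Theorems 2 and 3 (optimal)&$\sqrt{\kappa_f}$&$\sqrt{\kappa_f}+\sqrt{\kappa_K}$&$\sqrt{\kappa_K}$&$\omega+\sqrt{\kappa_K}+\sqrt{\kappa_\Rop}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Calling each oracle at its own frequency}

In Theorem 1, noise increases the number of gradient calls, and a large $\kappa_f$ increases the number of stochastic calls. Algorithm 3 removes both effects. It averages $b$ answers to each query, and it refreshes the information on $f$ and on $h$ with different periods $m_f$ and $m_h$. Between two refreshes, a quadratic term keeps the iterates near an anchor, as in accelerated gradient sliding \citep{LO22}.

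We assume $\kappa_f,\kappa_K\ge1$, increasing $L_f$ or the bound on $\|K\|$ if necessary. The parameters are, for $j\in\{f,h\}$,
\begin{gather*}
Q_f\coloneqq2\sqrt{\kappa_f},\quad Q_h\coloneqq9\sqrt{\kappa_K},\quad\theta\coloneqq\frac1{\max(Q_f,Q_h)},\quad m_j\coloneqq\Big\lfloor\frac1{\theta Q_j}\Big\rfloor,\quad\theta_j\coloneqq1-(1-\theta)^{m_j},\\
\beta_j\coloneqq\frac{\mu(1-\theta_j)}{2\theta_j},\quad b\coloneqq\Big\lceil1+\frac{\omega+\sqrt{\kappa_\Rop}}{\sqrt{\kappa_K}}\Big\rceil,\quad\omega'\coloneqq\frac\omega b,\quad\tau\coloneqq\frac{4(1+\omega')}\nu .
\end{gather*}
The minimization defining $x^{t+1}$ is one call to the proximity operator of $g$.

\begin{algorithm}[t]
\caption{\FRP{} with two frequencies [new]}
\begin{algorithmic}
\STATE \textbf{input:} $x^0$, $u^0$, $T$;\quad set $\bar x^0$, $x_f$, $x_h$ to $x^0$, and $u$, $\bar u$ to $u^0$
\FOR{$t=0,\ldots,T-1$}
\STATE \textbf{if} $m_f$ divides $t$ \textbf{then} $a_f\coloneqq\nabla f\big((1-\theta_f)\bar x^t+\theta_fx_f\big)$
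\IF{$m_h$ divides $t$}
\STATE $y\coloneqq(1-\theta_h)\bar x^t+\theta_hx_h$,\qquad $\bar u\coloneqq(1-\theta_h)\bar u+\theta_hu$
\STATE $d\coloneqq$ mean of $b$ oracle estimates of $\prox_{\tau h^*}\big(u+\tau Ky-(1+\omega')(u-\bar u)\big)-u$
\STATE $a_h\coloneqq K^*(u+d)$, then $u\coloneqq u+\frac1{1+\omega'}d$
\ENDIF
\STATE $x^{t+1}\coloneqq\argmin_x\ g(x)+\sum_{j\in\{f,h\}}\big(\ip{a_j}x+\frac{\beta_j}2\sq{x-x_j}\big)$
\STATE $\bar x^{t+1}\coloneqq(1-\theta)\bar x^t+\theta x^{t+1}$
\STATE for each $j$ such that $m_j$ divides $t+1$:\ \ $x_j\coloneqq\big(\bar x^{t+1}-(1-\theta_j)\bar x^{t+1-m_j}\big)/\theta_j$
\ENDFOR
\STATE \textbf{output:} $(\bar x^T,u)$
\end{algorithmic}
\end{algorithm}

\medskip\noindent\textbf{Theorem 2.}\ \ {\itshape Let $\mu,\nu>0$, $\kappa_f,\kappa_K\ge1$ and $\ell\coloneqq\log\frac1\epsilon\ge1$. Let $T$ be the smallest multiple of $m_fm_h$ with $\theta T\ge\log\frac{10}\epsilon$. Then Algorithm 3 returns an $\epsilon$-solution. Its numbers $N_f$, $N_g$, $N_K$, $N_\Rop$ of calls to $\nabla f$, to $\prox_{\gamma g}$, to $K$ or $K^*$, and to the stochastic oracle are at most an absolute constant times, respectively,
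\begin{equation}\label{counts}
\sqrt{\kappa_f}\,\ell,\qquad(\sqrt{\kappa_f}+\sqrt{\kappa_K})\,\ell,\qquad\sqrt{\kappa_K}\,\ell,\qquad(\omega+\sqrt{\kappa_K}+\sqrt{\kappa_\Rop})\,\ell .
\end{equation}}

\subsection{Lower bounds}

Fix $L_f,\mu,\nu,\Lambda>0$ and $\omega,\oma,\zeta$ such that \eqref{range} and $\kappa_f,\kappa_K\ge1$ hold, with $\Lambda$ in place of $\|K\|$. Consider all problems, in all dimensions, with these constants, with $\|K\|\le\Lambda$, and with an oracle satisfying \eqref{oracle}.

An \emph{algorithm} knows the constants and the spaces, and learns about $f,g,h,K$ only through the four types of calls. It chooses its queries, stepsizes and output by arbitrary measurable randomized rules. Its \emph{budgets} $N_f,N_g,N_K,N_\Rop$ are finite deterministic bounds on its numbers of calls, independent of the dimension.

\medskip\noindent\textbf{Theorem 3.}\ \ {\itshape Let $\ell\coloneqq\log\frac1\epsilon\ge12$. If an algorithm returns an $\epsilon$-solution of every problem in this class from $(x^0,u^0)=(0,0)$, then each of its four budgets is at least $\frac1{26}$ times the corresponding quantity in \eqref{counts}.}\medskip

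Each bound holds however large the other three budgets are, so there is no trade-off between the oracles (Table~\ref{tab}). In particular, \eqref{new} is optimal among algorithms that make a bounded number of calls per iteration, and $\zeta$ has no effect on the worst-case complexity.

The closest result we know is that of \citet{HHY23}, for independent compressors and linear-span gradient algorithms. Our proof splits the quadratic chain of \citet{N04} between two functions, as in \citet{WS16}, and slows it down with coin flips, as in \citet{HHY23}. It removes the span assumption by rotation invariance, in the spirit of the reduction to block Krylov methods of \citet{C23}.

\subsection{Nonsmooth $h$}\label{secns}

In this section $h$ is any proper closed convex function for which \eqref{kkt} has a solution. Let $\mathcal U^\star$ be the set of minimizers of $\mathcal D$. The constant $\nu>0$ now only has to satisfy
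\begin{equation}\label{qg}
\mathcal D(u)-\min\mathcal D\ge\rho(u)\coloneqq\tfrac\nu2\,\mathrm{dist}(u,\mathcal U^\star)^2\qquad\text{for all }u\in\mathcal U.
\end{equation}
For $z\in\mathcal U$, let $P_z$ be the objective obtained by replacing $h^*$ with $h_z^*\coloneqq h^*+\frac\nu2\sq{\cdot-z}$. The oracle for $h^*$ is also an oracle for $h_z^*$, because
\[
\prox_{\tau h_z^*}(w)=\prox_{\frac\tau{1+\tau\nu}h^*}\Big(\frac{w+\tau\nu z}{1+\tau\nu}\Big).
\]
We apply the proximal point method to the dual problem \citep{R76}, with a fixed relative accuracy in each step.

\medskip\noindent\textbf{Theorem 4.}\ \ {\itshape Suppose that $\mu>0$ and \eqref{qg} holds. Let $(x^{k+1},u^{k+1})$ be the output of Algorithm 3 applied to $P_{u^k}$ from $(x^k,u^k)$, with $\epsilon=\frac1{200}$. Then, for all $k\ge0$,
\[
\E\Big[\tfrac\mu2\sq{x^k-x^\star}+\rho(u^k)\Big]\le2\,(0.82)^k\big(P_{u^0}(x^0)-\min P_{u^0}+32\rho(u^0)\big).
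\]
Hence the numbers of calls needed to reduce this bound by a factor $\epsilon$ are of the orders in \eqref{counts}.}\medskip

This covers the settings of Theorems 2--4 of \citet{CR23}, in which the original $g$ is zero. There, \eqref{qg} holds with $\nu=\mu_{h^*}+\lambda/L_f$, where $\mu_{h^*}\ge0$ is a strong convexity constant of $h^*$ and $\lambda$ is the smallest eigenvalue of $KK^*$. For linear constraints, one can take $\mu_{h^*}=0$ and the smallest nonzero eigenvalue. When $\mu_{h^*}=0$, their complexity $\kappa_f+(1+\omega)M/\lambda$ is replaced by
\[
\omega+\sqrt{\kappa_f\,(\sq K+\omega\oma)/\lambda}.
\]
Since $\sq K+\omega\oma\le(1+\omega)M$, the square root is at most the geometric mean of their two terms. For $\omega=0$ and linear constraints, we recover the counts of \citet{S22}. We do not claim a lower bound for the subclass $g=0$.

\section{Convergence in the merely convex case}

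We return to $\frac1\nu$-smooth $h$ and allow $\mu=0$. It suffices to replace $\mu$ in \eqref{tuned} by a decreasing sequence. The weights are then constant at first and decay afterwards, like those of \citet{LLZ19} for finite sums.

\medskip\noindent\textbf{Theorem 5.}\ \ {\itshape Let $\nu>0$ and $\eta_0>0$. At iteration $t$ of \FRP, use the parameters $\theta_t,\gamma_t$ given by \eqref{tuned} with $\eta_t$ in place of $\mu$, and set $\eta_{t+1}\coloneqq(1-\theta_t)\eta_t$. Then
\[
\E\,\Delta(\bar x^t,u^t)\le\frac{5\eta_t}{\eta_0}\Big(\Delta^0+\frac{\eta_0}2\sq{x^0-x^\star}\Big).
\]
If $\Delta^0\le\bar\Delta$, $\|x^0-x^\star\|\le R$, $\eta_0=2\bar\Delta/R^2$ and $0<\epsilon\le\bar\Delta$, then $\E\,\Delta(\bar x^t,u^t)\le\epsilon$ for all
\[
t\ge4(1+\omega)\log\frac{10\bar\Delta}\epsilon+R\sqrt{\frac{40(L_f+L_\Rop)}\epsilon}.
\]}

The objective gap and $\sq{u^t-u^\star}$ thus decay like $1/t^2$ in expectation. Under the same assumptions, Theorem 11 of \citet{CR23} gives the rate $1/t$ for $D_f$ alone and no rate for $u^t$. Their bound on $D_f$ also holds for nonsmooth $h$, which Theorem 5 does not cover.

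\appendix
\section*{Appendix}

\section{Examples}\label{secex}

Consider the minimization of $f+g+\frac1n\sum_{i=1}^n\phi_i$, with $n\ge2$ and convex $L$-smooth $\phi_i$, and let $\kappa\coloneqq L/\mu\ge1$. Take $Kx=(x,\ldots,x)$ and $h(s)=\frac1n\sum_i\phi_i(s_i)$. Then $\sq K=n$, $\nu=n/L$ and $\kappa_K=\kappa$. In the strongly convex case we omit the factor $\log\frac1\epsilon$.

\subsection{Minibatches of proximity operators}

If $k$ of the $n$ functions are sampled uniformly, then $\omega=\frac nk-1$ and $\oma=\frac n{n-1}\omega$ \citep[Section A.2]{CR23}. Hence $\kappa_\Rop=\omega^2\kappa/(n-1)$, and the iteration complexities are
\[
\text{\RP: }\ \frac nk+\kappa_f+\sqrt{\frac{n\kappa}k},\qquad\text{\FRP: }\ \frac nk+\sqrt{\kappa_f}+\sqrt\kappa+\frac{\sqrt{n\kappa}}k .
\]
For $f=0$, $\kappa\ge n$ and $k\approx\sqrt n$, the bound drops from $n^{1/4}\sqrt\kappa$ to $\sqrt\kappa$. So the speedup is linear up to $k\approx\sqrt n$, as it is for Katyusha with gradients.

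\subsection{Distributed optimization with compression}

If each of $n$ workers compresses its block independently with relative variance $\omega$, then $\oma=\omega$ and $\kappa_\Rop=\omega^2\kappa/n$. For $f=0$, Theorem 1 gives $\omega+(1+\omega/\sqrt n)\sqrt\kappa$ rounds. This is the rate that \citet{HHY23} prove for ADIANA. Without strong convexity, Theorem 5 gives a number of rounds of order
\[
(1+\omega)\log\frac{10\bar\Delta}\epsilon+\Big(1+\frac\omega{\sqrt n}\Big)\sqrt{\frac{LR^2}\epsilon}.
\]
Their bound for ADIANA, which uses gradients instead of proximity operators, has $\omega(LR^2/\epsilon)^{1/3}$ in place of the logarithmic term.

\section{One-step inequalities}

Since $h$ is convex and $\frac1\nu$-smooth, for all $s,\hat s\in\mathcal U$ \citep[Theorem 2.1.5]{N04},
\begin{equation}\label{smooth}
\tfrac\nu2\sq{\nabla h(s)-\nabla h(\hat s)}\le h(s)-h(\hat s)-\ip{\nabla h(\hat s)}{s-\hat s}\le\tfrac1{2\nu}\sq{s-\hat s}.
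\end{equation}
Since $g$ is $\mu$-strongly convex, for every $p\in\partial g(x)$,
\begin{equation}\label{gineq}
D_g(x)+\tfrac\mu2\sq{x-x^\star}\le\ip{p-p^\star}{x-x^\star}.
\end{equation}
We write $a_f^\star\coloneqq\nabla f(x^\star)$ and $a_h^\star\coloneqq K^*u^\star$, so that $p^\star=-a_f^\star-a_h^\star$. All iterates are square integrable, by \eqref{oracle} and Lipschitz continuity of the deterministic operations. The first lemma is classical.

\medskip\noindent\textbf{Lemma 1.}\ \ {\itshape Let $\theta\in[0,1]$ and $x,\bar x,x^+\in\mathcal X$. Set $y\coloneqq(1-\theta)\bar x+\theta x$, $\bar x^+\coloneqq(1-\theta)\bar x+\theta x^+$ and $a_f\coloneqq\nabla f(y)$. Then
\[
D_f(\bar x^+)\le(1-\theta)D_f(\bar x)+\theta\ip{a_f-a_f^\star}{x^+-x^\star}+\tfrac{\theta^2L_f}2\sq{x^+-x}.
\]}

\noindent\textit{Proof}\ \ Let $\varphi\le D_f$ be the affine function tangent to $D_f$ at $y$. By smoothness, $D_f(\bar x^+)\le\varphi(\bar x^+)+\frac{\theta^2L_f}2\sq{x^+-x}$. Moreover, $\varphi(\bar x^+)=(1-\theta)\varphi(\bar x)+\theta\varphi(x^\star)+\theta\ip{a_f-a_f^\star}{x^+-x^\star}$, and $\varphi(x^\star)\le0$.\hfill$\square$\medskip

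The next lemma is the core of the analysis. It shows that the randomized dual step satisfies the same inequality as an exact gradient of an $L_\Rop$-smooth function.

\medskip\noindent\textbf{Lemma 2.}\ \ {\itshape Let $0<\theta\le\frac1{4(1+\omega)}$ and $\tau=4(1+\omega)/\nu$. Let $x,\bar x,u,\bar u$ be determined by the past, and compute $y$, $\bar u^+$, $d$, $u^+$ from them as in Algorithm 2. Let $x^+$ be any square integrable random vector, possibly depending on $d$. Set $\bar x^+\coloneqq(1-\theta)\bar x+\theta x^+$ and $a_h\coloneqq K^*(u+d)$. Then, conditionally on the past,
\[
\E\,H_\theta(\bar x^+,u^+,\bar u^+)\le(1-\theta)H_\theta(\bar x,u,\bar u)+\E\Big[\theta\ip{a_h-a_h^\star}{x^+-x^\star}+\tfrac{\theta^2L_\Rop}2\sq{x^+-x}\Big].
\]}

\noindent\textit{Proof}\ \ Let $s$ and $s^+$ be the slack variables before and after the step; they satisfy \eqref{slack}. Let $\hat u$ be the exact value of the proximity operator, and set
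\[
r\coloneqq\hat u-u,\qquad e\coloneqq d-r,\qquad\delta\coloneqq x^+-x,\qquad\sigma\coloneqq\tau\nu=4(1+\omega).
\]
The point $\hat s\coloneqq(1-\theta)s+\theta Kx-r/\tau$ belongs to $\partial h^*(\hat u)$, so $\hat u=\nabla h(\hat s)$. Also, $s^+-\hat s=\theta K\delta-e/\tau$.

\emph{Step 1: descent at the slack variable.} Let $\varphi$ be the affine function tangent to $D_h$ at $\hat s$; its gradient is $\hat u-u^\star$. By \eqref{smooth},
\[
\varphi(s)\le D_h(s),\qquad\varphi(Kx^\star)\le-\tfrac\nu2\sq{\hat u-u^\star},\qquad D_h(s^+)\le\varphi(s^+)+\tfrac1{2\nu}\sq{s^+-\hat s}.
\]
Since $s^+=(1-\theta)s+\theta Kx^\star+\theta K(x^+-x^\star)-d/\tau$, we obtain
\begin{align*}
D_h(s^+)\le{}&(1-\theta)D_h(s)-\tfrac{\theta\nu}2\sq{\hat u-u^\star}\\
&+\theta\ip{K^*(\hat u-u^\star)}{x^+-x^\star}-\tfrac1\tau\ip{\hat u-u^\star}d+\tfrac1{2\nu}\sq{\theta K\delta-e/\tau}.
\end{align*}
We take the expectations of the last three terms, using $K^*\hat u=a_h-K^*e$, $\E[e]=0$ and \eqref{oracle}:
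\begin{align*}
\theta\,\E\ip{K^*(\hat u-u^\star)}{x^+-x^\star}&=\theta\,\E\ip{a_h-a_h^\star}{x^+-x^\star}-\theta\,\E\ip{K^*e}\delta,\\
-\tfrac1\tau\E\ip{\hat u-u^\star}d&=-\tfrac\nu{2\sigma}\big(\sq{\hat u-u^\star}-\sq{u-u^\star}+\sq r\big),\\
\tfrac1{2\nu}\E\sq{\theta K\delta-e/\tau}&\le\tfrac{\theta^2\sq K}{2\nu}\E\sq\delta-\tfrac\theta\sigma\E\ip{K^*e}\delta+\tfrac{\nu\omega}{2\sigma^2}\sq r .
\end{align*}

\emph{Step 2: absorbing the noise.} The total coefficient of $\sq r$ above is $-\frac{\nu(\sigma-\omega)}{2\sigma^2}$. By the Cauchy--Schwarz inequality, \eqref{oracle} and Young's inequality, the two cross terms add up to at most
\[
\frac{\theta(\sigma+1)}\sigma\sqrt{\oma}\,\|r\|\sqrt{\E\sq\delta}\le\frac{\nu(\sigma-\omega)}{2\sigma^2}\sq r+\frac{\theta^2\oma}{2\nu}\,\frac{(\sigma+1)^2}{\sigma-\omega}\,\E\sq\delta .
\]
So $\sq r$ cancels. Moreover, $\frac{(\sigma+1)^2}{\sigma-\omega}=\frac{(4\omega+5)^2}{3\omega+4}\le7(1+\omega)$ and $\frac\nu2(\theta+\frac1\sigma)=\frac{\lambda_\theta}{1+\omega}$. Writing $Z$ for the last expectation in the statement of the lemma, we have shown
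\begin{equation}\label{l2a}
\E\,D_h(s^+)\le(1-\theta)D_h(s)+Z-\frac{\lambda_\theta}{1+\omega}\sq{\hat u-u^\star}+\Big(\frac{\lambda_\theta}{1+\omega}-\frac{\theta\nu}2\Big)\sq{u-u^\star}.
\end{equation}

\emph{Step 3: the dual distances.} As in the analysis of \RP,
\begin{equation}\label{l2b}
\E\sq{u^+-u^\star}\le\Big\|u-u^\star+\frac r{1+\omega}\Big\|^2+\frac{\omega\sq r}{(1+\omega)^2}=\frac{\sq{\hat u-u^\star}+\omega\sq{u-u^\star}}{1+\omega}.
\end{equation}
By convexity,
\begin{equation}\label{l2c}
\sq{\bar u^+-u^\star}\le(1-\theta)\sq{\bar u-u^\star}+\theta\sq{u-u^\star}.
\end{equation}
Add $\lambda_\theta$ times \eqref{l2b} and \eqref{l2c} to \eqref{l2a}. The terms in $\hat u$ cancel. The coefficient of $\sq{u-u^\star}$ becomes $(1+\theta)\lambda_\theta-\frac{\theta\nu}2$, which is at most $(1-\theta)\lambda_\theta$ because $\lambda_\theta\le\frac\nu4$.\hfill$\square$

\medskip\noindent\textbf{Lemma 3.}\ \ {\itshape We have $V_\theta(x^0,u^0,u^0)\le\Delta^0$, and $\Delta(\bar x,u)\le5V_\theta(\bar x,u,\bar u)$ for all $\bar x,u,\bar u$.}\smallskip

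\noindent\textit{Proof}\ \ The first claim follows from $2\lambda_\theta\le\frac\nu2$. For the second, let $w\coloneqq\frac\nu4(u-\bar u)$ and $s\coloneqq K\bar x-w$. By \eqref{smooth}, $\frac\nu2\sq{\nabla h(s)-u^\star}\le D_h(s)$. With Young's inequality, this gives
\begin{align*}
D_h(K\bar x)&\le D_h(s)+\ip{\nabla h(s)-u^\star}w+\tfrac1{2\nu}\sq w\le2D_h(s)+\tfrac1\nu\sq w\\
&\le2D_h(s)+\tfrac\nu8\big(\sq{u-u^\star}+\sq{\bar u-u^\star}\big).
\end{align*}
Add $D_f(\bar x)+D_g(\bar x)+\frac\nu2\sq{u-u^\star}$ and use $\lambda_\theta\ge\frac\nu8$.\hfill$\square$

\section{Proof of Theorem 1}

Let $a_f\coloneqq\nabla f(y^t)$ and $a_h\coloneqq K^*(u^t+d^t)$. Then $(x^t-x^{t+1})/\gamma-a_f-a_h\in\partial g(x^{t+1})$, so \eqref{gineq} gives
\[
D_g(x^{t+1})+\sum_{j\in\{f,h\}}\ip{a_j-a_j^\star}{x^{t+1}-x^\star}+\frac{1+\gamma\mu}{2\gamma}\sq{x^{t+1}-x^\star}\le\frac{\sq{x^t-x^\star}-\sq{x^{t+1}-x^t}}{2\gamma}.
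\]
Multiply this by $\theta$. Add Lemmas 1 and 2 with $x^+=x^{t+1}$, and the inequality $D_g(\bar x^{t+1})\le(1-\theta)D_g(\bar x^t)+\theta D_g(x^{t+1})$. The inner products cancel. The coefficient of $\sq{x^{t+1}-x^t}$ on the right is $\frac{\theta^2}2(L_f+L_\Rop)-\frac\theta{2\gamma}\le0$. Writing $V_\theta^t\coloneqq V_\theta(\bar x^t,u^t,\bar u^t)$ and $\mathcal F_t$ for the past, we get
\begin{equation}\label{onestep}
\E\Big[V_\theta^{t+1}+\frac{\theta(1+\gamma\mu)}{2\gamma}\sq{x^{t+1}-x^\star}\ \Big|\ \mathcal F_t\Big]\le(1-\theta)V_\theta^t+\frac\theta{2\gamma}\sq{x^t-x^\star}.
\end{equation}
This inequality also holds for $\mu=0$. Its right side is at most $c\Psi^t$, so $\E[\Psi^t]\le c^t\Psi^0$. Then $\sum_t\Psi^t$ has finite expectation, and $\Psi^t\to0$ almost surely. This implies the convergence of $x^t$, $\bar x^t$ and $u^t$.

With \eqref{tuned}, we have $\gamma\theta(L_f+L_\Rop)\le\frac1{2(1-\theta)}\le1$ and $c=1-\theta$, and the weight of $\sq{x^t-x^\star}$ in $\Psi^t$ is $\frac\mu2$. By Lemma 3, $\Psi^0\le2\Delta^0$ and $\Delta(\bar x^t,u^t)\le5\Psi^t$. The bound on $1/\theta$ follows from \eqref{LR}.\hfill$\square$

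\section{Proof of Theorem 2}

\emph{Parameters.} The errors of $b$ successive answers to one query are martingale differences. So their mean satisfies \eqref{oracle} with constants $\omega/b$, $\oma/b$ and $\zeta=0$. In this proof, $H$, $V$ and $L_h\coloneqq L_\Rop$ are defined with these constants. By \eqref{LR} and the choice of $b$,
\[
\sqrt{L_h/\mu}\le\sqrt{\kappa_K}+\tfrac7{2b}\sqrt{\kappa_\Rop}\le\tfrac92\sqrt{\kappa_K},\qquad4(1+\omega')\le8\sqrt{\kappa_K}.
\]
Since $\theta_j\le m_j\theta\le1/Q_j\le\frac12$, we have $\theta_h\le\frac1{4(1+\omega')}$ and, for $j\in\{f,h\}$,
\begin{equation}\label{cond}
\theta_j^2L_j/2\le\mu/8\le\mu(1-\theta_j)/4 .
\end{equation}

\emph{One iteration.} With the values of $a_j$ and $x_j$ used to compute $x^{t+1}$, define the convex function
\[
S_j^t(x)\coloneqq\ip{a_j-a_j^\star+\beta_j(x-x_j)}{x-x^\star}+\tfrac\mu4\sq{x-x^\star}.
\]
The optimality condition for $x^{t+1}$ and \eqref{gineq} give
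\begin{equation}\label{supply}
D_g(x^{t+1})+S_f^t(x^{t+1})+S_h^t(x^{t+1})\le0 .
\end{equation}

\emph{One period.} Fix $j$ and consecutive multiples $t_0<t_1\le T$ of $m_j$. For $t_0\le t<t_1$, the function $S_j^t$ does not depend on $t$; call it $S_j$. By the recursion for $\bar x^t$, the new anchor is the convex combination
\[
x_j^+=\frac1{\theta_j}\sum_{t=t_0}^{t_1-1}\theta(1-\theta)^{t_1-1-t}x^{t+1},\qquad\text{and}\qquad\bar x^{t_1}=(1-\theta_j)\bar x^{t_0}+\theta_jx_j^+ .
\]
Since $\theta_j\beta_j=\mu(1-\theta_j)/2$, we have the identity
\begin{align*}
\theta_jS_j(x_j^+)={}&\theta_j\ip{a_j-a_j^\star}{x_j^+-x^\star}+\tfrac{\mu(1-\theta_j)}4\sq{x_j^+-x_j}\\
&+\tfrac\mu4\sq{x_j^+-x^\star}-(1-\theta_j)\tfrac\mu4\sq{x_j-x^\star}.
\end{align*}
At the start of an iteration $t$ divisible by $m_f$, respectively $m_h$, define
\[
\Phi_f^t\coloneqq D_f(\bar x^t)+\tfrac\mu4\sq{x_f-x^\star},\qquad\Phi_h^t\coloneqq H_{\theta_h}(\bar x^t,u,\bar u)+\tfrac\mu4\sq{x_h-x^\star}.
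\]
Apply Lemma 1 or Lemma 2 with $(\theta_j,x_j,x_j^+)$ in place of $(\theta,x,x^+)$. The identity above and \eqref{cond} give $\E\Phi_j^{t_1}\le(1-\theta_j)\E\Phi_j^{t_0}+\theta_j\E S_j(x_j^+)$. By convexity of $S_j$,
\[
\E\Phi_j^{t_1}\le(1-\theta)^{m_j}\E\Phi_j^{t_0}+\sum_{t=t_0}^{t_1-1}\theta(1-\theta)^{t_1-1-t}\,\E S_j^t(x^{t+1}).
\]

\emph{Conclusion.} Let $\pi_t\coloneqq\theta(1-\theta)^{T-1-t}$. Since $m_j$ divides $T$, chaining the periods gives
\[
\E\Phi_j^T\le(1-\theta)^T\Phi_j^0+\sum_{t<T}\pi_t\,\E S_j^t(x^{t+1}).
\]
By convexity, $D_g(\bar x^T)\le(1-\theta)^TD_g(x^0)+\sum_{t<T}\pi_tD_g(x^{t+1})$. The weights are the same in these three inequalities, so \eqref{supply} and Lemma 3 yield
\[
\E\,V_{\theta_h}(\bar x^T,u,\bar u)\le(1-\theta)^T\big(\Delta^0+\tfrac\mu2\sq{x^0-x^\star}\big)\le2(1-\theta)^T\Delta^0 .
\]
Hence $\E\,\Delta(\bar x^T,u)\le10e^{-\theta T}\Delta^0\le\epsilon\Delta^0$.

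One period equals 1 and the other is at most $\frac1{2\theta}$, so $\theta T\le\log\frac{10}\epsilon+\frac12\le4\ell$. Since $m_j\ge\frac1{2\theta Q_j}$, we get $T/m_j\le8Q_j\ell$. Finally, $N_f=T/m_f$, $N_g=T$, $N_K=2T/m_h$ and $N_\Rop=bT/m_h$, with $b\sqrt{\kappa_K}\le2\sqrt{\kappa_K}+\omega+\sqrt{\kappa_\Rop}$.\hfill$\square$

\section{Proof of Theorem 3}

Let $N$ be the sum of the four budgets.

\emph{Step 1: a split chain.} Let $L\ge\mu$, and let $q\in(0,1)$ solve $\frac L2(1-q)^2=\mu q$. Then $\log\frac1q\le q^{-1/2}-q^{1/2}=\sqrt{2\mu/L}$. Choose $n$ even with $q^{2n}\le\frac12q^{4N+2}$. Define symmetric $n\times n$ matrices by
\[
\xi^\top A_1\xi=\frac L2\sum_{i<n,\ i\text{ odd}}(\xi_i-\xi_{i+1})^2,\qquad\xi^\top A_0\xi=\frac L2\sum_{i<n,\ i\text{ even}}(\xi_i-\xi_{i+1})^2+\frac L2(1-q)\xi_n^2 .
\]
Both lie between $0$ and $LI$. They are block diagonal, with blocks $\{1,2\},\{3,4\},\ldots$ for $A_1$ and $\{1\},\{2,3\},\ldots,\{n\}$ for $A_0$. By the equation for $q$, the vector $\xi^\star\coloneqq(1,q,\ldots,q^{n-1})$ satisfies
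\[
(\mu I+A_0+A_1)\xi^\star=\beta e_1,\qquad\beta\coloneqq\mu/(1-q),
\]
where $e_1$ is the first basis vector.

\emph{Step 2: the instances.} Let $m\coloneqq2n(N+1)$ and $\mathcal X=\mathcal U=\mathbb R^{n\times m}$, with the Frobenius norm. Fix a unit vector $v\in\mathbb R^m$ and set $B\coloneqq\beta e_1v^\top$. Let $O_1,O_2$ be independent Haar distributed orthogonal operators on the $nm$-dimensional space $\mathcal X$. For $0<k\le\Lambda$, set
\[
K\coloneqq kO_2O_1^*,\qquad g(O_1X)\coloneqq\tfrac12\ip X{(\mu I+A_0)X}-\ip BX .
\]
We use two types of instances.
\begin{itemize}
\item Type I: $L=L_f$, $f(O_1X)\coloneqq\frac12\ip X{A_1X}$ and $h\coloneqq0$.
\item Type II: $L=k^2/\nu$, $f\coloneqq0$ and $h(O_2X)\coloneqq\frac1{2k^2}\ip X{A_1X}$.
\end{itemize}
In both, $h$ is $\frac1\nu$-smooth, $x^\star=O_1(\xi^\star v^\top)$ and $P(0)-P(x^\star)=\beta/2$. Since $\nabla h(0)=0$, \eqref{smooth} gives $\frac\nu2\sq{u^\star}\le D_h(0)\le\beta/2$. Hence $\Delta^0\le\beta$.

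We use two oracles. The first is exact, with $k=\Lambda$; it satisfies \eqref{oracle} by \eqref{range}. The second returns $(1+\omega)r$ with probability $\frac1{1+\omega}$ and $0$ otherwise, using independent coins. It is used for type II with $k^2=\oma/(1+\omega)\le\Lambda^2$. It satisfies \eqref{oracle} because $\E\sq{K^*e}=\omega k^2\sq r=\oma\sq r-\sq{K^*r}$.

\emph{Step 3: revealing the rotations.} A call can be answered by evaluating one $O_i^*$ at the query, applying a map that does not depend on $O_1,O_2$, and evaluating one $O_{i'}$ at the result:
\[
\begin{array}{lll}
\nabla f:&(i,i')=(1,1),&X\mapsto A_1X\ \text{ (zero in type II)},\\
\prox_{\gamma g}:&(1,1),&X\mapsto((1+\gamma\mu)I+\gamma A_0)^{-1}(X+\gamma B),\\
K,\ K^*:&(1,2),\ (2,1),&X\mapsto kX,\\
\prox_{\tau h^*}:&(2,2),&X\mapsto A_1(A_1+\tau k^2I)^{-1}X\ \text{ (zero in type I)}.
\end{array}
\]
A stochastic call is answered from the last line, or with no evaluation if its coin fails. At the end, we evaluate $O_1^*$ at the output $\hat x$. There are at most $N+1$ evaluations of adjoints.

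At any time, let $E_i$ be the span of the past results of $O_i^*$ and the past arguments of $O_i$. Condition on the algorithm's random seed, the coins and the past evaluations. These determine $O_i$ on $E_i$. They are unchanged if $O_i$ is replaced by $O_iQ$, for any orthogonal $Q$ fixing $E_i$ pointwise. By invariance of the Haar measure and induction on the evaluations, the restrictions $O_i:E_i^\perp\to(O_iE_i)^\perp$ are therefore independent uniform isometries.

So the next result of $O_i^*$ is a known element of $E_i$ plus a known multiple of a uniform unit vector of $E_i^\perp$. This unit vector can be generated by projecting a fresh standard Gaussian matrix onto $E_i^\perp$ and normalizing. Thus, without changing the law of the process, we may assume that the $t$-th evaluation of an adjoint $O_i^*$ lies in $E_i+\mathbb RG_t$. Here $G_1,\ldots,G_{N+1}$ are independent standard Gaussian matrices, independent of the seed and the coins.

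Let $W\subset\mathbb R^m$ be the span of all rows of these matrices, and let $\Pi$ be the orthogonal projector onto $W^\perp$. Since $W$ is a uniform subspace of dimension $m/2$, we have $\E\sq{\Pi v}=\frac12$.

\emph{Step 4: progress along the chain.} For $j\ge0$, define the increasing subspaces
\[
\mathcal S_j\coloneqq\{\xi v^\top:\ \xi_i=0\text{ for all }i>j\}+\{X:\ X\Pi=0\}.
\]
Each $G_t$ belongs to $\mathcal S_0$, so evaluating an adjoint preserves any inclusion $E_i\subset\mathcal S_j$. By the block structure, the maps involving $A_1$ send $\mathcal S_j$ into itself for even $j$. The map of $\prox_{\gamma g}$ does so for odd $j$, since $B\in\mathcal S_1$. Induction on the calls now gives three statements.
\begin{itemize}
\item[(a)] After $J$ applications of maps involving $A_1$, we have $E_1+E_2\subset\mathcal S_{2J+1}$.
\item[(b)] After $J$ calls to $\prox_{\gamma g}$, we have $E_1+E_2\subset\mathcal S_{2J}$.
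\item[(c)] In type II, after $J$ calls to $K$ or $K^*$, we have $E_1\subset\mathcal S_{2J+1}$ and $E_2\subset\mathcal S_{2J}$.
\end{itemize}
For (c), note that in type II the matrix $A_0$ acts only on $E_1$, and $A_1$ only on $E_2$.

Hence $O_1^*\hat x\in\mathcal S_{2J+1}$ for each of the following choices of $J$:
\begin{itemize}
\item type I, exact oracle: $J=N_f$ or $J=N_g$;
\item type II, exact oracle: $J=N_g$, $J=N_K$ or $J=N_\Rop$;
\item type II, coin oracle: $J$ is the number of successes among the first $N_\Rop$ coins.
\end{itemize}
In every case, $J\le N$ and $J$ is independent of $W$. Multiplying on the right by $\Pi$ gives
\[
\sq{\hat x-x^\star}\ge\sq{(O_1^*\hat x-\xi^\star v^\top)\Pi}\ge\sq{\Pi v}\,\frac{q^{4J+2}-q^{2n}}{1-q^2}\ge\sq{\Pi v}\,\frac{q^{4J+2}}{4(1-q)}.
\]
The algorithm returns an $\epsilon$-solution for every value of $O_1,O_2$. Averaging over them and using Jensen's inequality,
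\[
\epsilon\beta\ge\tfrac\mu2\,\E\sq{\hat x-x^\star}\ge\tfrac\beta{16}\,q^{4\E[J]+2}.
\]
Therefore $(4\E[J]+2)\sqrt{2\mu/L}\ge\ell-3$. Since $L\ge\mu$ and $\ell\ge12$,
\begin{equation}\label{J}
\E[J]\ge\tfrac16\sqrt{L/\mu}\,(\ell-6)\ge\tfrac1{12}\sqrt{L/\mu}\;\ell .
\end{equation}
With the exact oracle, this gives $N_f,N_g\ge\frac1{12}\sqrt{\kappa_f}\,\ell$ and $N_g,N_K,N_\Rop\ge\frac1{12}\sqrt{\kappa_K}\,\ell$. The claims on $N_f$, $N_g$ and $N_K$ follow.

\emph{Step 5: the noise terms.} We may assume $\omega>0$. Take $\mathcal X=\mathbb R$, $\mathcal U=\mathbb R^2$, $Kx=(\Lambda x,0)$, $f=0$, $g(x)=\frac\mu2x^2$ and $h(s)=\pm s_2$, with a uniform random sign. Then $x^\star=0$, $u^\star=(0,\pm1)$ and $\Delta^0=\nu/2$. Let the oracle be exact on the first coordinate and use the coins on the second. Then $K^*e=0$, so \eqref{oracle} holds. If all coins fail, the output is independent of the sign, and its mean squared distance to $u^\star$ is at least 1. Hence $\epsilon\ge(\frac\omega{1+\omega})^{N_\Rop}\ge e^{-N_\Rop/\omega}$, that is, $N_\Rop\ge\omega\ell$.

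Finally, let $\kappa\coloneqq\oma/((1+\omega)\mu\nu)$, so that $\sqrt{\kappa_\Rop}\le(1+\omega)\sqrt\kappa$. If $\kappa\ge1$, apply \eqref{J} to the coin oracle, for which $L/\mu=\kappa$ and $\E[J]=N_\Rop/(1+\omega)$. This gives $\sqrt{\kappa_\Rop}\,\ell\le12N_\Rop$. If $\kappa<1$, the bounds already proved give $\sqrt{\kappa_\Rop}\,\ell\le(1+\omega)\ell\le13N_\Rop$. In both cases,
\[
(\omega+\sqrt{\kappa_K}+\sqrt{\kappa_\Rop})\,\ell\le(1+12+13)N_\Rop .\tag*{$\square$}
\]

\section{Proof of Theorem 4}

Let $(x_z,u_z)$ be the primal--dual solution associated with $P_z$, and let $G(x;z)\coloneqq P_z(x)-\min P_z$. Since $h_z$ is finite everywhere, strong duality holds:
\[
-\min P_z=\min_u\big(\mathcal D(u)+\tfrac\nu2\sq{u-z}\big),
\]
and the minimum is attained at $u_z$. We need three inequalities.

Let $u^\circ$ be the projection of $z$ onto $\mathcal U^\star$. Strong convexity gives $\mathcal D(u_z)+\frac\nu2\sq{u_z-z}+\frac\nu2\sq{u_z-u^\circ}\le\min\mathcal D+\rho(z)$. With \eqref{qg}, this yields
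\begin{equation}\label{p1}
2\rho(u_z)+\tfrac\nu2\sq{u_z-z}\le\rho(z).
\end{equation}

The pair $(x^\star,u^\circ)$ satisfies \eqref{kkt}, while $-K^*u_z\in\partial(f+g)(x_z)$ and $Kx_z-\nu(u_z-z)\in\partial h^*(u_z)$. By monotonicity,
\[
\mu\sq{x_z-x^\star}\le-\ip{K(x_z-x^\star)}{u_z-u^\circ}\le\nu\ip{z-u_z}{u_z-u^\circ}\le\tfrac\nu4\sq{z-u^\circ}.
\]
Since $\frac\mu2\sq{x-x_z}\le G(x;z)$, it follows that
\begin{equation}\label{p2}
\tfrac\mu2\sq{x-x^\star}\le2G(x;z)+\tfrac12\rho(z).
\end{equation}

Fix $x\in\mathrm{dom}\,g$. As functions of $z$, both $-P_z(x)$ and $-\min P_z$ are Moreau envelopes, up to constants. So they are convex and $\nu$-smooth, with gradients $\nu(z-\nabla h_z(Kx))$ and $\nu(z-u_z)$. Convexity of the first and smoothness of the second give
\begin{equation}\label{p3}
G(x;z')\le G(x;z)+\nu\ip{\nabla h_z(Kx)-u_z}{z'-z}+\tfrac\nu2\sq{z'-z}\le2G(x;z)+\nu\sq{z'-z}.
\end{equation}
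The last step uses $\frac\nu2\sq{\nabla h_z(Kx)-u_z}\le G(x;z)$, which follows from \eqref{smooth}.

Now let $G_k\coloneqq G(x^k;u^k)$, $\rho_k\coloneqq\rho(u^k)$, $z\coloneqq u^k$ and $R_k\coloneqq G(x^{k+1};z)+\frac\nu2\sq{u^{k+1}-u_z}$. By Theorem 2 and \eqref{p1}, $\E[R_k]\le\frac1{200}\E[G_k+\rho_k]$. Young's inequality, \eqref{p1} and \eqref{p3} give
\begin{align*}
\rho_{k+1}&\le\tfrac54\rho(u_z)+\tfrac{5\nu}2\sq{u^{k+1}-u_z}\le\tfrac58\rho_k+5R_k,\\
G_{k+1}&\le2G(x^{k+1};z)+2\nu\sq{u^{k+1}-u_z}+2\nu\sq{u_z-z}\le4R_k+4\rho_k .
\end{align*}
Hence
\[
\E[G_{k+1}+32\rho_{k+1}]\le24\,\E[\rho_k]+0.82\,\E[G_k+\rho_k]\le0.82\,\E[G_k+32\rho_k].
\]
By \eqref{p2}, $\frac\mu2\sq{x^k-x^\star}+\rho_k\le2(G_k+32\rho_k)$.\hfill$\square$

\section{Proof of Theorem 5}

As in the proof of Theorem 1, $\gamma_t\theta_t(L_f+L_\Rop)\le1$. So \eqref{onestep} holds at iteration $t$ with $\mu=0$ and $\theta_t/\gamma_t=\eta_{t+1}$. The sequence $\theta_t$ is nonincreasing, and $V_\theta$ is nondecreasing in $\theta$. Therefore
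\[
\E\Big[V_{\theta_{t+1}}^{t+1}+\tfrac{\eta_{t+1}}2\sq{x^{t+1}-x^\star}\Big]\le(1-\theta_t)\,\E\Big[V_{\theta_t}^t+\tfrac{\eta_t}2\sq{x^t-x^\star}\Big].
\]
Since $\prod_{i<t}(1-\theta_i)=\eta_t/\eta_0$, Lemma 3 gives the first claim.

With the stated $\eta_0$, this bound is at most $5R^2\eta_t$. So it suffices to reach $\eta_t\le\epsilon/(5R^2)$. Every iteration decreases $\eta_t$ and is of one of two kinds.
\begin{itemize}
\item If $\theta_t=\frac1{4(1+\omega)}$, then $\eta_{t+1}\le e^{-\theta_t}\eta_t$. So $4(1+\omega)\log(10\bar\Delta/\epsilon)$ such iterations suffice.
\item Otherwise, $\eta_{t+1}^{-1/2}\ge\eta_t^{-1/2}(1+\theta_t/2)=\eta_t^{-1/2}+(8(L_f+L_\Rop))^{-1/2}$. So $R\sqrt{40(L_f+L_\Rop)/\epsilon}$ such iterations suffice.
\end{itemize}
For $t$ as in the statement, one of the two kinds has occurred often enough.\hfill$\square$

\end{document}
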